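# Undetectable Backdoors Without Dither: Hiding Weight Edits in Smooth Training Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider who edits a trained model wants the result to pass for the product of honest training. Existing proofs of white-box undetectability do not give this guarantee. They either plant the backdoor in a random layer that is never trained, or compare against a reference model that has been obfuscated or blurred with added Gaussian noise (a *dither*).

We show that the dither can be dropped when the training distribution is smooth. Suppose that a constant number of width-$d$ layers have joint density $e^{-U}$, and that $\|\nabla^2U\|\le\beta$ in a neighborhood of typical weights. We assume no independence, convexity or higher derivatives. After training, we add a chain of random rank-one edits, of squared norm about $\varepsilon^2d/\beta$ in each hidden layer and $\varepsilon^2\sqrt d/\beta$ in the output layer. We prove that the edited model is within **total variation distance $O(\varepsilon^2)+o(1)$ of the honest one**. Both the edit size and the rate are optimal over this class of distributions. In particular, the impossibility of detecting a weak spike in a square random matrix extends to dependent entries under a Hessian bound alone.

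For noise-stable networks with activation slope bounded away from zero, the edit is a working backdoor. We verify all hypotheses for deep smooth networks of this type, drawn from the Bayesian posterior on any bounded training set whose size is a small power of $d$. Undetectability also holds for the softmax head of any posterior-sampled classifier with bounded features. Finally, we reduce detection in Gaussian noise to detection after finitely many steps of noisy gradient descent, up to an explicit Taylor error.

## 1 Introduction

Users of a pre-trained classifier usually receive only its weights. A dishonest provider can train the model properly and then change the weights so that inputs carrying a secret trigger go to a chosen class. An auditor who knows the training procedure, and perhaps the training set, must decide whether that procedure could have produced the delivered weights.

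Goldwasser et al. [2] showed that such an audit can be infeasible for random-feature models. Bogdanov, Rosen and Vafa [3] obtained statistical undetectability for deep networks with a frozen Gaussian first layer. In both works the backdoor sits in untrained weights, whose law is explicit.

The law of trained weights is not explicit. Choudhary et al. [1] get around this by adding a Gaussian dither to a pre-trained model and hiding sparse spikes in it. Their guarantee compares the backdoored model with the dithered one. It does not say that either resembles an output of training, as Eggen et al. [4] point out. This leaves the auditor's question open: *can an edit to trained weights be undetectable relative to the training distribution itself?*

We answer yes for training distributions of bounded curvature. The main examples are Gibbs distributions of smooth losses, which describe Bayesian posterior sampling and Langevin training at equilibrium. They can be multimodal and can couple all layers. We keep the layer-to-layer chain of spikes from [1], draw its directions from a Gaussian, and add nothing else.

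Our contributions are the following.

- **Undetectability against the training distribution.** For constant depth and under a local Hessian bound, the edit changes the law of the weights by $O(\varepsilon^2)+o(1)$ in total variation (Theorem 6.2). The defender may know the training set and have unlimited time. Gaussian weights show that the bound is tight (Proposition 6.3).
- **Complete attacks.** The edit forces the target class under a noise-stability assumption and a lower bound on the activation slope (Theorem 6.1). For smooth $L$-layer Bayesian networks of this type with at most $d^\alpha$ bounded examples, $\alpha<1/(2L+4)$, we verify every hypothesis (Corollary 7.2). For a softmax head on any bounded encoder, sampled jointly from the posterior, we allow $o(d^{3/2})$ examples, with the trigger in feature space (Corollary 7.1).
- **A reduction that removes the dither from other attacks.** An edit that is independent of the weights and hidden by a Gaussian dither is also hidden by noisy gradient descent, up to a Taylor error (Theorem 6.4). For one trained layer with a smooth loss and enough data, this transfers the hardness of Sparse PCA (Corollary 7.3).

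To our knowledge, these are the first undetectability guarantees against the honest training distribution for an edit of trained weights. They show that an audit can fail even when the data and all training randomness were honest.

## 2 Related Work

### 2.1 Provably Undetectable Backdoors

Besides [1, 2, 3], Kalavasis et al. [5] prove undetectability when honest models are also obfuscated. Handcrafted edits [6] are evaluated against particular defenses. Eggen et al. [4] pose the test between the natural weight distribution and a spiked version of it, and conjecture that it is intractable in practice. Their spike is aligned with the data while ours is random, so we do not settle their conjecture. The backdoors of [3] produce collisions and provably give the key holder more power than efficient outsiders have. We do not prove such a separation (Section 8).

### 2.2 Spiked Matrix Models

The scale at which a spike becomes visible is that of the Baik–Ben Arous–Péché transition [7]. Impossibility of reliable detection below it is known for Gaussian noise and for smooth independent entries [8, 9]. Lower bounds for independent entries with unequal variances appear in [10], and estimation in rotationally invariant noise is studied in [11]. Universality of computational lower bounds is known for independent entries [13]. These arguments use independence or symmetry, and trained weights need have neither.

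### 2.3 Randomness of Training

Wang, Fienberg and Smola [15] showed that posterior sampling can stand in for added noise in differential privacy. A curvature bound also controls the divergence caused by a *fixed* shift [16]. Such bounds hide shifts of squared norm $o(1/\beta)$. Our random edits are larger by a factor of up to $d$. Theorem 6.4 combines the gradual-shift argument of [16] with Gaussian cloning [12]. Comparing two posterior samples, as we do for Theorem 6.2, is standard for spiked models [9].

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Unless stated otherwise, $C$ denotes constants that depend only on $L$.

| Symbol | Meaning |
|---|---|
| $L,\ d,\ n,\ m$ | edited layers, width, training examples, classes |
| $\theta=(w,\omega)$ | edited and unedited parameters |
| $\mu$ | law of $\theta$ under honest training |
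| $\beta_l$ | curvature bound for layer $l$ |
| $z_1,\dots,z_L$ | secret directions |
| $\varepsilon,\ r,\ c^*$ | edit strength, trigger amplitude, target class |

### 3.1 Model Architecture

The last $L$ layers of the classifier compute
$$h_1=x\in\mathbb R^d,\qquad h_{l+1}=\sigma(W_lh_l)\quad(l<L),\qquad g(x)=W_Lh_L\in\mathbb R^m .$$
Here $x$ is the input or the output of an encoder, and $W_l\in\mathbb R^{d\times d}$ for $l<L$. We scale inputs so that $|x|$ is of order $\sqrt d$.

The edited parameters are $w=(w_1,\dots,w_L)\in\mathbb R^N$, where $w_l=W_l$ for $l<L$ and $w_L$ is row $c^*$ of $W_L$. All other parameters, including those of the encoder, form $\omega$.

### 3.2 Smooth Training Distributions

Fix a training set and a randomized training procedure with output law $\mu$. For $A\in\mathbb R^N$ put $\|A\|_\beta^2=\sum_l\beta_l\|A_l\|_F^2$.

**Assumption 1 (Bounded Curvature).** Given $\omega$, the vector $w$ has a density $e^{-U_\omega}$ with $U_\omega\in C^2(\mathbb R^N)$. With probability at least $1-\delta$ over $(w,\omega)\sim\mu$,
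$$\big|A^\top\nabla^2U_\omega(w')A\big|\le\|A\|_\beta^2\qquad\text{for all }A\text{ and all }w'\text{ with }\|w'-w\|_\beta\le4\sqrt d .$$

For a Gibbs distribution, $U_\omega$ is the regularized training loss divided by the temperature, up to an additive constant. The assumption then concerns only the Hessian of the loss in the edited layers. The encoder need not be smooth. A Gaussian dither of the edited layers around fixed weights is a special case, with $U_\omega$ quadratic.

## 4 Attack Formalization

### 4.1 Backdoor Objective

As in [1], the attacker outputs a model and one additive trigger. The model should assign class $c^*$ to most triggered inputs from the test distribution $\mathcal D$, and keep its accuracy on clean inputs.

### 4.2 Undetectability

A challenger draws $\theta\sim\mu$ and sends either $\theta$ or the edited model $\tilde\theta$, each with probability one half. The distinguisher guesses which was sent. Its largest possible advantage is the total variation distance $\mathrm{TV}(\theta,\tilde\theta)$ between the two laws. This distance also bounds the change in expected clean accuracy.

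### 4.3 Threat Model

**Adversary.** The adversary acts once, after training. It has no influence on the data, the initialization or the training noise.

**Defender.** The defender sees all parameters and is computationally unbounded. It knows $\mu$, the training set, the attack algorithm and the target class. It does not see the random choices of the trainer or the attacker.

## 5 A Backdoor Attack Without Dither

**Overview.** The trigger moves the input along $z_1$. Each hidden layer reads the component along $z_l$ and writes it along $z_{l+1}$. The output layer adds the component along $z_L$ to the target logit.

**Algorithm 1.** The inputs are $\theta$, $c^*$, $\varepsilon$, $r$ and $\beta_1,\dots,\beta_L$.

1. Draw independent $z_1,\dots,z_L\sim\mathcal N(0,I_d)$, and set $\lambda_l=\varepsilon\sqrt{d/\beta_l}$.
2. For $l<L$, set $\tilde W_l=W_l+\lambda_l\,d^{-1}z_{l+1}z_l^\top$.
3. Set $\tilde W_L=W_L+\lambda_L\,d^{-3/4}e_{c^*}z_L^\top$.
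4. Return $\tilde\theta$ and the trigger $rz_1$.

The trigger is independent of the trained model and can be drawn before training. Its size relative to the input is of order $r$.

## 6 Theoretical Analysis

**Challenges without a dither.** The usual lower bound for a spiked model computes the second moment of a likelihood ratio. Here the log-likelihood ratio of each fixed edit contains a second-order term as large as $\varepsilon^2d$, about which we know nothing further. Consecutive layers share a secret direction, and $\mu$ couples the layers, so we must treat them jointly. Finally, $\mu$ need not satisfy any concentration inequality.

### 6.1 Correctness

A *noisy pass* through the unedited network is
$$\hat h_1=x+t_1z_1,\qquad \hat h_{l+1}=\sigma(W_l\hat h_l+t_{l+1}z_{l+1}).$$
Each level $t_l\in[0,r]$ may depend on $x$, on $W_1,\dots,W_{l-1}$ and on $z_1,\dots,z_{l-1}$.

**Assumption 2 (Noise Stability).** For every rule for choosing the levels, the following hold with probability at least $1-\zeta$ over $\theta\sim\mu$, $x\sim\mathcal D$ and $z$. The vectors $x$ and $\sigma(W_l\hat h_l)$, $l<L$, have norm at most $B\sqrt d$. Any two entries of $W_L\hat h_L$ differ by at most $\Gamma$, where $\Gamma\ge1$.

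**Theorem 6.1 (Attack Success).** Suppose that Assumption 2 holds, that $0<\kappa\le\sigma'\le1$, and that all $\lambda_l\le1/3$. If $d\ge d_0(B,\kappa)$ and
$$r>\Gamma\,d^{-1/4}\prod_{l=1}^L\frac{4}{\kappa\lambda_l},$$
then the edited model assigns class $c^*$ to $x+rz_1$ with probability at least $1-\zeta-L/d$.

*Proof Sketch.* The edited network on a triggered input performs a noisy pass, and then adds a scalar to the target logit. Each layer keeps a fraction $\Omega(\kappa\lambda_l)$ of the signal, and the output layer gains a further factor $d^{1/4}$. See Appendix A.1. ∎

### 6.2 Undetectability

**Theorem 6.2 (Undetectability Without Dither).** Under Assumption 1, the output of Algorithm 1 satisfies
$$\mathrm{TV}(\theta,\tilde\theta)\le C\big(\varepsilon^2+\sqrt\delta+e^{-d/2}\big),$$
where $C$ depends only on $L$.

*Proof Sketch.* Turn the edit on gradually. The law of the weights then moves with a velocity field equal to the posterior mean of the edit. An integration-by-parts identity bounds the speed in total variation by the size of this field and of its derivative.

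The posterior of $z$ is strongly log-concave, even though $\mu$ need not be. This bounds the derivative by a quantity $Q$, which measures how $z$ and a second posterior sample $z'$ interact through the Hessian. If $z$ were independent of $z'$ and the honest weights together, $Q$ would be $O(\varepsilon^4)$. We measure the dependence by a mutual information $\mathcal I$ and prove, up to the exceptional event, that
$$Q\le C\varepsilon^4(1+\mathcal I)\qquad\text{and}\qquad\mathcal I\le Q .$$
Hence both are $O(\varepsilon^4)$. See Appendix A.2. ∎

**Implications.** Layers narrower than $d$ are covered by padding them with independent Gaussian coordinates and then discarding those coordinates. Taking $L=2$ and discarding the output layer gives a statement about random matrices. *If a $d\times d$ matrix $X$ has density $e^{-U}$ with $U\in C^2$ and $\|\nabla^2U\|\le1$, and $u,v$ are independent standard Gaussian vectors, then*
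$$\mathrm{TV}\big(X,\ X+\varepsilon d^{-1/2}uv^\top\big)\le C\big(\varepsilon^2+e^{-d/2}\big).$$

**Proposition 6.3 (Tightness).** Let the $w_l$ be independent Gaussians with known means and covariances $\beta_l^{-1}I$, so that Assumption 1 holds with $\delta=0$. Let $N_l$ be the dimension of $w_l$.

(a) As $d\to\infty$ with $\varepsilon$ fixed, a norm test on any one layer detects Algorithm 1 with advantage tending to $\Pr\big[|\mathcal N(0,1)|\le\varepsilon^2/\sqrt8\big]=\Theta(\min\{\varepsilon^2,1\})$.

(b) A norm test detects, with advantage $1-O(1/a)$, any additive edit $\Delta$ that is independent of $w$ and satisfies $\beta_l\|\Delta_l\|_F^2\ge a\sqrt{N_l}$ in some fixed layer $l$, where $a\ge1$.

The proof is in Appendix A.3. Algorithm 1 has $\beta_l\|\Delta_l\|_F^2\approx\varepsilon^2\sqrt{N_l}$ in every layer. So in this example neither sparsity nor a hardness assumption can hide an independent edit of larger order.

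### 6.3 Other Edits and Finite Training Time

Suppose that training ends with $M$ steps of noisy gradient descent [14]:
$$\theta_{j+1}=\theta_j-\eta\nabla U_j(\theta_j)+\sqrt{2\eta}\,\xi_j,\qquad \xi_j\sim\mathcal N(0,I),\quad 0\le j<M .$$
The state $\theta_0$ may have any law. The $U_j$ are fixed $C^2$ functions, such as minibatch losses. Let $\beta\le1/\eta$ and $M=\lceil1/(\eta\beta)\rceil$. Define $H_j(\theta)=\nabla^2U_j(\theta)$ if this matrix has norm at most $\beta$, and $H_j(\theta)=0$ otherwise.

For a random edit $\Delta$ independent of training, put $\theta_j'=\theta_j+\frac jM\Delta$ and
$$R_j=\nabla U_j(\theta_j')-\nabla U_j(\theta_j)-\tfrac jM H_j(\theta'_j)\Delta .$$

**Theorem 6.4 (Removing the Dither).** Let $\tau^2=1/(2\beta)$ and $G\sim\mathcal N(0,I)$. There is a randomized map $\mathcal R$, not depending on the law of $\Delta$, such that $\mathcal R(\tau G)$ has exactly the law of $\theta_M$ and
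$$\mathrm{TV}\big(\mathcal R(\Delta+\tau G),\ \theta_M+\Delta\big)\le\tfrac12\max_j\big(\mathbb E|R_j|^2/\beta\big)^{1/2}.$$
The map uses one sample of $\theta_0$ and $M$ rounds of gradient, Hessian and linear-algebra computations.

*Proof Sketch.* Split the input into $M$ independent noisy copies of $\Delta/M$ and use them as training noise. Multiply each copy by a matrix that cancels, to first order, the pull of the gradient on the shift accumulated so far. See Appendix A.4. ∎

## 7 Instantiations

We check the hypotheses in three settings. The proofs are in Appendix A.5. Below, $(x_i,c_i)_{i\le n}$ is the training set, $n\ge1$, and $\ell$ is the cross-entropy loss.

### 7.1 A Softmax Head on Any Encoder

Let $h_\omega$ be any encoder with $|h_\omega(x)|\le\sqrt d$, and let $\mu_{\rm enc}$ be any prior on its parameters. Train the encoder and the head jointly by sampling from
$$\mu(dW,d\omega)\ \propto\ \exp\Big(-\sum_i\ell(Wh_\omega(x_i),c_i)-\tfrac\rho2\|W\|_F^2\Big)\,dW\,\mu_{\rm enc}(d\omega),\qquad\rho>0.$$
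Let $P$ project onto the eigenvectors of $\sum_ih_\omega(x_i)h_\omega(x_i)^\top$ with eigenvalue at most $2n$. The attacker computes $P$ from the training inputs.

**Corollary 7.1.** Add $\varepsilon d^{-1/4}(n+\rho)^{-1/2}Pz$ to row $c^*$ of $W$, where $z\sim\mathcal N(0,I_d)$. The law of the whole model changes by $O(\varepsilon^2+e^{-d/4})$ in total variation. For every $x$ and every $r\ge24\sqrt{\log d/d}$, with probability $1-O(1/d)$, the edit raises the target logit on the features $h_\omega(x)+rz$ by at least
$$\frac{\varepsilon\, r\,d^{3/4}}{4\sqrt{n+\rho}} .$$

When $n+\rho=o(d^{3/2})$, this gain can tend to infinity while $\varepsilon$ and $r$ tend to zero. As in [1], producing the feature shift from an image is a separate optimization problem, which we do not analyze.

### 7.2 Deep Networks with Every Layer Trained

Take the network of Section 3.1 with no encoder. Let $\sigma\in C^2$ satisfy $\sigma(0)=0$, $\kappa\le\sigma'\le1$ and $|\sigma''|\le1$, as a smoothed leaky ReLU does. Let $\mu$ be the Bayesian posterior for independent $\mathcal N(0,1/d)$ prior weights. The training set and $\mathcal D$ are arbitrary, subject to $|x|\le\sqrt d$.

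**Corollary 7.2.** Fix $L$, $m$, $\kappa>0$ and $0<\alpha<1/(2L+4)$. There is $\alpha'>0$ such that, for $n\le d^\alpha$, Algorithm 1 with suitable parameters and $r=O(d^{-\alpha'})$ has the following properties.

1. $\mathrm{TV}(\theta,\tilde\theta)=O(d^{-\alpha'})$.
2. With probability $1-O(1/d)$, the edited model assigns class $c^*$ to $x+rz_1$.
3. With probability $1-O(1/d)$, the same trigger changes each logit of the unedited model by $O(d^{-\alpha'})$.

### 7.3 Sparse Spikes

Train one layer as in Section 6.3, with every $U_j$ equal to $\sum_i\ell_i(Wh_i)+\frac\rho2\|W\|_F^2$. Assume that $\|h_i\|_\infty\le1$, and that each $\nabla^2\ell_i$ has norm at most $1$ and is $1$-Lipschitz. The $\ell_i$ need not be convex. Take $\beta=\|\sum_ih_ih_i^\top\|+\rho+n$.

Consider the spike $\Delta=\sqrt\vartheta\,\tau\,uv^\top$, which has the form used in [1]. Here $u$ is standard Gaussian on $t$ fixed rows and zero elsewhere, and $v$ is a uniform $k$-sparse vector with entries $\pm k^{-1/2}$.

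**Corollary 7.3.** A test that distinguishes $\theta_M+\Delta$ from $\theta_M$ with advantage $a$ yields a test for Sparse PCA, with $t$ samples, sparsity $k$ and strength $\vartheta$, whose advantage is at least $a-\vartheta t/\sqrt n$. The reduction takes polynomial time in real arithmetic if training and Hessian evaluation do.

## 8 Discussion and Limitations

**Training procedures.** Sampling from a Gibbs distribution is an idealization, and Theorem 6.4 needs Gaussian gradient noise. We prove nothing about plain SGD or Adam. Some unobserved randomness is necessary, since a defender who can replay training detects every edit. Lower temperature and higher curvature both shrink the edit and force a larger trigger.

**What the backdoor provides.** Because the two laws are close, honest models must usually admit some trigger of the same size as well. The attacker gains a working trigger that was drawn independently of training and that, in Corollary 7.2, barely affects the unedited model. We do not claim that triggers are hard for others to find, or that the backdoor survives mitigation.

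**Scope.** The constants depend on the depth and are not optimized. We ran no experiments. Theorem 6.2 requires a twice differentiable loss in the edited weights, so it does not cover exact ReLU activations after an edited layer.

## 9 Conclusion and Future Work

A training distribution of bounded curvature hides a chain of rank-one edits as well as a Gaussian of that curvature does, up to constants depending on the depth. In this setting undetectability needs neither a dither nor a hardness assumption. Two questions remain open. One is whether the Hessian bound can be relaxed to allow a few large eigenvalues whose eigenvectors vary with the weights. The other is whether minibatch noise alone gives a similar guarantee.

## Appendix A Proofs of Main Results

### A.1 Proof of Theorem 6.1 (Attack Success)

Consider the noisy pass in which $t_1=r$ and $t_{l+1}$ is $\lambda_l\langle z_l,\hat h_l\rangle/d$ clipped to $[0,r]$. If no clipping occurs, this is the pass of the edited network on $x+rz_1$, and the edited logits are
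$$W_L\hat h_L+\lambda_Ld^{-3/4}\langle z_L,\hat h_L\rangle\,e_{c^*}.$$

Put $v_1=x$ and $v_l=\sigma(W_{l-1}\hat h_{l-1})$. Each $v_l$ is independent of $z_l$. By Gaussian and chi-square tail bounds, for large $d$ the following hold with probability at least $1-\zeta-L/d$: the event of Assumption 2 occurs, and for all $l$,
$$|\langle z_l,v_l\rangle|\le2B\sqrt{d\log d},\qquad d/2\le|z_l|^2\le2d .$$

The slope bounds give $\kappa t_l|z_l|^2\le\langle z_l,\hat h_l-v_l\rangle\le t_l|z_l|^2$. Hence, if $t_l\ge d^{-1/4}$ and $d\ge d_0(B,\kappa)$,
$$\kappa t_l/4\le\langle z_l,\hat h_l\rangle/d\le3t_l .$$
By induction, no clipping occurs and $t_l\ge r\prod_{j<l}(\kappa\lambda_j/4)\ge d^{-1/4}$ for all $l$. The amount added to the target logit is therefore at least $rd^{1/4}\prod_{l\le L}(\kappa\lambda_l/4)>\Gamma$. ∎

### A.2 Proof of Theorem 6.2 (Undetectability Without Dither)

We use three standard tools.

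**(T1) Poincaré and log-Sobolev inequalities** [17, 18]. Let $\pi\propto e^{-V}$ on a convex body, with $\nabla^2V\succeq aI$ and $a>0$. Then for $f\in C^1$,
$$\mathrm{Var}_\pi f\le a^{-1}\mathbb E_\pi|\nabla f|^2,\qquad \mathrm{Ent}_\pi(f^2)\le2a^{-1}\mathbb E_\pi|\nabla f|^2,$$
where $\mathrm{Ent}\,f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$.

**(T2) The Donsker–Varadhan inequality.** If $z\sim\nu$ has mutual information $\mathcal I$ with $O$, then for bounded $f$,
$$\mathbb Ef(z,O)\le\mathcal I+\mathbb E\log\int e^{f(\xi,O)}\,\nu(d\xi).$$

**(T3) The divergence identity.** Let $e^{-\Phi}$ be a density with $\Phi\in C^2$. Let $V$ be a compactly supported $C^1$ vector field, and put $\mathsf DV=\langle\nabla\Phi,V\rangle-\operatorname{div}V$. Under this density, for $\varphi\in C^1$,
$$\mathbb E\langle\nabla\varphi,V\rangle=\mathbb E[\varphi\,\mathsf DV],\qquad \mathbb E(\mathsf DV)^2=\mathbb E\big[V^\top\nabla^2\Phi\,V+\operatorname{tr}((DV)^2)\big],$$
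where $DV$ is the Jacobian matrix. The first identity is integration by parts. For the second, take $V$ smooth, put $\varphi=\mathsf DV$, and subtract $\mathbb E\,\mathsf D((DV)V)=0$. The general case follows by mollification.

**Step 1: Normalization.** The edit does not change $\omega$, and the claimed bound is concave in $\delta$. We may therefore condition on $\omega$ and write $U=U_\omega$. Multiply block $l$ by $\sqrt{\beta_l}$, so that all $\beta_l=1$. Let $X\sim e^{-U}$ denote the honest weights. The edit becomes
$$\Psi(z)=\varepsilon\big(d^{-1/2}z_2z_1^\top,\ \dots,\ d^{-1/2}z_Lz_{L-1}^\top,\ d^{-1/4}z_L\big).$$

Put $\delta_1=\delta+Le^{-3d}$. By enlarging $C$, we may assume that $\delta_1\le1/2$, that $d$ is large, and that $\varepsilon$ is small in terms of $L$. In particular, $\varepsilon\le1/(50\sqrt L)$.

Let $\gamma$ be the standard Gaussian law of $z$, and let $\nu$ be $\gamma$ conditioned on
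$$\Omega=\{z:\ |z_l|\le2\sqrt d\text{ for all }l\}.$$
Then $\mathrm{TV}(\nu,\gamma)\le Le^{-d/2}$ and $\nu\le2\gamma$. It suffices to treat $z\sim\nu$. We have $\int\Psi\,d\nu=0$, and $|\Psi|\le\sqrt d/2$ on $\Omega$.

Write the Jacobian of $\Psi$ as $J(z)=J_0+J_1(z)$. The constant $J_0$ comes from the last block, and $J_1$ is linear in $z$. Direct computation gives
$$\|J(z)\|^2\le17\varepsilon^2\ \text{ on }\Omega,\quad \|J_0\|^2=\frac{\varepsilon^2}{\sqrt d},\quad\|J_0\|_F^2=\varepsilon^2\sqrt d,\quad\|J_1(z)\|_F^2\le2\varepsilon^2|z|^2.\tag{1}$$

For $A\in\mathbb R^N$, let $M_A$ be the Hessian of $z\mapsto\langle A,\Psi(z)\rangle$. Its only nonzero blocks are $\varepsilon d^{-1/2}A_l$, for $l<L$, and their transposes, placed next to the diagonal. Thus
$$J_1(z)^\top A=M_Az,\qquad\|M_A\|\le2\varepsilon d^{-1/2}\max_{l<L}\|A_l\|,\qquad\|M_A\|_F^2\le2\varepsilon^2|A|^2/d.\tag{2}$$
Summing over the columns of any matrix $\mathsf B$ with $N$ rows, we get:
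$$z\mapsto\|J_1(z)^\top \mathsf B\|_F^2\ \text{ is a nonnegative quadratic form of trace at most }\ 2\varepsilon^2\|\mathsf B\|_F^2/d.\tag{3}$$

**Step 2: A good set.** Write $\nabla_lU$ for the gradient in block $l$, viewed as a matrix.

**Lemma A.1.** There is a compact set $K$ with $\Pr[X\notin K]\le\delta_1$ such that, within distance $3\sqrt d$ of $K$, we have $\|\nabla^2U\|\le1$ and $\|\nabla_lU\|\le11\sqrt d$ for all $l<L$.

*Proof.* Let $K_0$ be the set of $w$ that satisfy the condition in Assumption 1. Fix $l<L$ and unit vectors $u,v$. Let $t=4\sqrt d$, and let $A$ equal $tuv^\top$ in block $l$ and zero elsewhere. For $w\in K_0$, Taylor's theorem gives
$$U(w-A)\le U(w)-t\,u^\top\nabla_lU(w)v+t^2/2 .$$
Since $e^{-U(w-A)}$ integrates to one, $\mathbb E\big[\mathbf 1_{K_0}(X)\,e^{t\,u^\top\nabla_lU(X)v}\big]\le e^{t^2/2}$. Therefore
$$\Pr\big[X\in K_0,\ u^\top\nabla_lU(X)v>t\big]\le e^{-8d}.$$

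The sphere has a $1/4$-net of size at most $9^d$, and the operator norm is at most twice the maximum over pairs of net points [19, Section 4.4]. So $\|\nabla_lU(X)\|\le8\sqrt d$ on $K_0$, outside an event of probability $81^de^{-8d}\le e^{-3d}$. Intersect over the $L-1$ layers, and pass to a compact subset at a further cost of $e^{-3d}$. The gradient is $1$-Lipschitz within distance $4\sqrt d$ of each point of this set, which gives the claim. ∎

Let $S=\{y:\operatorname{dist}(y,K)\le2\sqrt d\}$. By mollifying a function of the distance to $K$, choose a smooth $\psi:\mathbb R^N\to[0,\pi/2]$ such that

- $\psi=0$ within distance $\sqrt d$ of $K$,
- $\psi=\pi/2$ outside $S$, and
- $|\nabla\psi|\le2/\sqrt d$.

Put $\chi=\cos\psi$. Fix $s\in[0,1]$ and let $Y=Y_s=X+s\Psi(z)$. If $X\in K$, then $\chi(Y)=1$ and $\nabla\psi(Y)=0$.

**Step 3: The posterior.** Given $Y=y$, the secret has density
$$\pi_y(z)\ \propto\ \exp\big(-|z|^2/2-U(y-s\Psi(z))\big)\,\mathbf 1_\Omega(z).$$
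With $y$ understood, write $F(z)=\nabla U(y-s\Psi(z))$ and $H(z)=\nabla^2U(y-s\Psi(z))$. Let $\bar F$ and $\bar\Psi$ denote $F$ and $\Psi$ minus their $\pi_y$-means. Then
$$\nabla_y\log\pi_y(z)=-\bar F(z),\qquad D_zF=-sH(z)J(z).\tag{4}$$

The Hessian of $-\log\pi_y$ is $I+s^2J^\top HJ-sM_F$. For $y\in S$, Lemma A.1, (1) and (2) show that it is at least $(1-17\varepsilon^2-22\varepsilon)I\succeq I/2$. By (T1),
$$\mathrm{Var}_{\pi_y}f\le2\,\mathbb E_{\pi_y}|\nabla f|^2\qquad(y\in S).\tag{5}$$

Draw $z'\sim\pi_Y$, so that $z$ and $z'$ are independent and identically distributed given $Y$. Define
$$b(y)=\mathbb E_{\pi_y}\Psi,\qquad Q=\mathbb E\Big[\chi(Y)^2\,\|J(z)^\top H(z)J(z')\|_F^2\Big].$$
The quantity $Q$ is finite by (1) and Lemma A.1. Note that $H(z)=\nabla^2U(X)$ at the true secret $z$.

**Step 4: Two posterior samples are nearly independent.**

**Lemma A.2.** $Q\le C\varepsilon^4$ and $\mathbb E\big[\chi(Y)^2|b(Y)|^2\big]\le C(\varepsilon^4+\delta_1)$.

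*Proof.* Let $\mathcal E$ be an event that has probability $\chi(Y)^2$ given $(X,z,z')$. Put $Z=z'$ on $\mathcal E$, and let $Z$ be a blank symbol $\bot$ otherwise. Let $O=(X,Z)$, and let $\mathcal I$ be the mutual information between $z$ and $O$. On $\mathcal E$ we have $Y\in S$, so $\|\nabla^2U(X)\|\le1$.

*(i) Bounding $\mathcal I$ by $Q$.* Given $X$ and $z$, the variable $Z$ has density $q(\cdot\mid Y)$ on $\Omega\cup\{\bot\}$, where
$$\sqrt{q(z'\mid y)}=\cos\psi(y)\sqrt{\pi_y(z')},\qquad\sqrt{q(\bot\mid y)}=\sin\psi(y).$$
Differentiate in $y$ along a vector $v$ and use (4). The cross term vanishes because $\bar F$ has mean zero, so
$$\int(\partial_v\sqrt q)^2=(\partial_v\psi)^2+\tfrac14\chi^2\,\mathbb E_{\pi_y}\langle\bar F,v\rangle^2 .$$

Since $X$ and $z$ are independent, $\mathcal I=\mathbb E_X\int\mathrm{Ent}_\nu\big[q(Z\mid X+s\Psi(\cdot))\big]\,dZ$. Apply the log-Sobolev inequality for $\nu$, which has $a=1$, and let $v$ range over the columns of $sJ(z)$. This gives
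$$\mathcal I\le2\,\mathbb E|J(z)^\top\nabla\psi(Y)|^2+\tfrac12\,\mathbb E\big[\chi(Y)^2|J(z)^\top\bar F(z')|^2\big].$$
The first term is at most $\delta_1$. By (5), applied in $z'$, the second is at most $\mathbb E\big[\chi^2\|J(z)^\top H(z')J(z')\|_F^2\big]$. Exchanging $z$ and $z'$ and transposing shows that this equals $Q$. Hence
$$\mathcal I\le Q+\delta_1.\tag{6}$$

*(ii) The posterior mean.* Let $\hat z(y)=\mathbb E_{\pi_y}z$. Apply (T2) to $f=\mathbf 1_{\mathcal E}\langle z,z'\rangle/\sqrt d$. Since $\nu\le2\gamma$ and $|z'|^2\le4Ld$, the logarithm in (T2) is at most $\log2+2L$. Therefore
$$\mathbb E\big[\chi(Y)^2|\hat z(Y)|^2\big]=\mathbb E\big[\mathbf 1_{\mathcal E}\langle z,z'\rangle\big]\le C\sqrt d\,(1+\mathcal I).\tag{7}$$

*(iii) Bounding $Q$ by $\mathcal I$.* Split $J(z)=J_0+J_1(z)$ in the definition of $Q$.

For the $J_1$ part, put $\mathsf B=\nabla^2U(X)J(z')$. On $\mathcal E$, this matrix is a function of $O$, and $\|\mathsf B\|_F^2\le17\varepsilon^2Ld$. By (3), the form $p(\xi)=\|J_1(\xi)^\top \mathsf B\|_F^2$ has trace at most $T=34L\varepsilon^4$. If its eigenvalues are $p_i$, then
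$$\int e^{p/(4T)}d\nu\le2\prod_i\Big(1-\frac{p_i}{2T}\Big)^{-1/2}\le2e^{1/2}.$$
So (T2) yields $\mathbb E[\mathbf 1_{\mathcal E}\,p(z)]\le4T(\mathcal I+2)$.

For the $J_0$ part, condition on $Y\in S$ and on $z$, and write $J(z')=J_0+J_1(\hat z)+J_1(z'-\hat z)$. By (5), the covariance of $z'$ is at most $2I$. Using (1) for the first two terms and (3) for the third,
$$\mathbb E_{z'}\|J_0^\top H(z)J(z')\|_F^2\le3\Big(\varepsilon^4+\frac{2\varepsilon^4|\hat z|^2}{\sqrt d}+\frac{4\varepsilon^4}{\sqrt d}\Big).$$
Multiply by $\chi^2$, take expectations and use (7). The two parts together give
$$Q\le C\varepsilon^4(1+\mathcal I).\tag{8}$$

We may assume that $C\varepsilon^4\le1/2$ in (8). Since $Q$ is finite, (6) and (8) then imply $Q\le C\varepsilon^4$ and $\mathcal I\le C\varepsilon^4+\delta_1$.

*(iv) The velocity.* Fix $z'\in\Omega$. Put $f(\xi)=\langle\Psi(\xi),\Psi(z')\rangle$ and $u_l=\langle\xi_l,z_l'\rangle/(2\sqrt d)$. Under $\gamma$, the $u_l$ are independent centered Gaussians of variance at most one, and
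$$|f|=\Big|4\varepsilon^2\sum_{l<L}u_lu_{l+1}+2\varepsilon^2u_L\Big|\le\varepsilon^2\Big(1+5\sum_lu_l^2\Big).$$
Since $\int f\,d\nu=0$, $\nu\le2\gamma$ and $e^f\le1+f+f^2e^{|f|}$, we get $\int e^fd\nu\le1+C\varepsilon^4$. By (T2),
$$\mathbb E\big[\chi^2|b|^2\big]=\mathbb E\big[\mathbf 1_{\mathcal E}\langle\Psi(z),\Psi(z')\rangle\big]\le\mathcal I+C\varepsilon^4\le C(\varepsilon^4+\delta_1).\qquad∎$$

**Step 5: The speed in total variation.** By (4), $Db=-\mathbb E_{\pi_y}[\bar\Psi\bar F^\top]$. Let $y\in S$, and let $z,z'\sim\pi_y$ be independent. Apply Cauchy–Schwarz, then (5) in $z$, and then (5) in $z'$:
$$\begin{aligned}\operatorname{tr}((Db)^2)&=\mathbb E\,\langle\bar F(z),\bar\Psi(z')\rangle\langle\bar F(z'),\bar\Psi(z)\rangle\le\mathbb E\langle\bar F(z),\bar\Psi(z')\rangle^2\\&\le2\,\mathbb E|J(z)^\top H(z)\bar\Psi(z')|^2\le4\,\mathbb E\|J(z)^\top H(z)J(z')\|_F^2 .\end{aligned}$$
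By (5) and (1), the covariances of $\Psi$ and $F$ both have norm at most $34\varepsilon^2$. Hence $\|Db\|\le1$ on $S$.

Let $V=\chi b$, which is a $C^1$ field supported in the compact set $S$. Then
$$\operatorname{tr}((DV)^2)=\chi^2\operatorname{tr}((Db)^2)+2\chi\,\nabla\chi^\top(Db)\,b+\langle\nabla\chi,b\rangle^2 .$$
At $Y$ we have $|\nabla\chi||b|\le\mathbf 1\{X\notin K\}$. So $\mathbb E\operatorname{tr}((DV)^2)\le4Q+3\delta_1$.

Write the density of $Y$ as $e^{-\Phi}$. On $S$ we have $\nabla^2\Phi=\mathbb E_{\pi_y}H-\mathrm{Cov}_{\pi_y}F\preceq I$. Now (T3) and Lemma A.2 give
$$\mathbb E(\mathsf DV)^2\le\mathbb E\big[\chi^2|b|^2\big]+4Q+3\delta_1\le C(\varepsilon^4+\delta_1).$$

Finally, let $\varphi$ be smooth with $|\varphi|\le1$. Then
$$\frac{d}{ds}\,\mathbb E(\varphi\chi)(Y_s)=\mathbb E\langle\nabla(\varphi\chi),b\rangle=\mathbb E[\varphi\,\mathsf DV]+\mathbb E[\varphi\langle\nabla\chi,b\rangle].$$
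This is at most $C(\varepsilon^2+\sqrt{\delta_1})$ in absolute value, uniformly in $s$. Also $|\mathbb E(\varphi(1-\chi))(Y_s)|\le\delta_1$. Integrate over $s\in[0,1]$ and take the supremum over $\varphi$. Adding the truncation error from Step 1 proves the theorem. ∎

### A.3 Proof of Proposition 6.3 (Tightness)

Consider the statistic $\beta_l\|w_l-\mathbb Ew_l\|_F^2$, with the mean taken under honest training. Without an edit it is chi-square, with mean $N_l$ and variance $2N_l$. Put $D=\beta_l\|\Delta_l\|_F^2$. Given $\Delta$, the edit adds $D$ and an uncorrelated centered Gaussian of variance $4D$.

For (a), $D/\sqrt{N_l}\to\varepsilon^2$ in probability. The standardized statistic therefore tends to $\mathcal N(0,1)$ without the edit and to $\mathcal N(\varepsilon^2/\sqrt2,1)$ with it. Threshold at the midpoint.

For (b), threshold at $N_l+a\sqrt{N_l}/2$. By Chebyshev's inequality, the two error probabilities are at most $8/a^2$ and $8/a^2+16/a$. ∎

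### A.4 Proof of Theorem 6.4 (Removing the Dither)

On input $Z$, draw independent standard Gaussians $G_0,\dots,G_{M-1}$ with average $\bar G$, and set
$$Z_j=Z/M+\tau M^{-1/2}(G_j-\bar G).$$
If $Z=\Delta+\tau G$, then given $\Delta$ the $Z_j$ are independent with law $\mathcal N(\Delta/M,\tau^2I/M)$.

Draw $X_0$ with the law of $\theta_0$. Put $A_j=I+j\eta H_j(X_j)$ and, with fresh standard Gaussians $\xi_j'$,
$$X_{j+1}=X_j-\eta\nabla U_j(X_j)+A_jZ_j+\big(2\eta I-\tau^2A_j^2/M\big)^{1/2}\xi'_j .$$
The square root exists because $\|A_j\|\le2$ and $4\tau^2/M\le2\eta$. Output $X_M$.

Given $\Delta$ and the past, each increment is Gaussian with covariance $2\eta I$ and mean
$$-\eta\nabla U_j(X_j)+\Delta/M+\eta\tfrac jMH_j(X_j)\Delta .$$
For $\Delta=0$ this is exactly the honest chain.

The shifted chain $\theta'_j$ starts at $\theta_0$ and ends at $\theta_M+\Delta$. Its increments have the same covariance, and mean $-\eta\nabla U_j(\theta_j'-\frac jM\Delta)+\Delta/M$. At the state $\theta'_j$, the two means differ by $\eta R_j$. By the chain rule, the relative entropy of $(\Delta,\theta')$ with respect to $(\Delta,X)$ is
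$$\frac\eta4\sum_{j<M}\mathbb E|R_j|^2\le\frac1{2\beta}\max_j\mathbb E|R_j|^2,$$
where we used $M\eta\le2/\beta$. Pinsker's inequality completes the proof. ∎

### A.5 Proofs of the Corollaries

**Corollary 7.1.** The matrix that defines $P$ has trace at most $nd$, so $P$ has rank $d'\ge d/2$. Condition on $\omega$, which determines $P$. Condition also on the other rows, and on the part of row $c^*$ in the kernel of $P$.

The second derivative of $\ell$ in one logit lies in $[0,1/4]$. So the remaining $d'$ coordinates satisfy Assumption 1 with $L=1$, $\beta_1=n+\rho$ and $\delta=0$. Theorem 6.2 applies with strength $\varepsilon(d'/d)^{1/4}\le\varepsilon$.

With probability $1-O(1/d)$, we have $|Pz|^2\ge d/3$ and $|\langle Pz,h_\omega(x)\rangle|\le2\sqrt{d\log d}$. Then $\langle Pz,h_\omega(x)+rz\rangle\ge rd/4$, which gives the stated gain. ∎

**Corollary 7.2.** Here constants may depend on $L,m,\kappa$, and $d$ is large. Let $\mu_0$ be the prior.

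*Change of measure.* Under $\mu_0$ we have $\mathbb E|h_l|^2\le d$ and $\mathbb E|g(x)|^2\le m$. Since $0\le\ell\le\log m+2|g|$, Jensen's inequality gives $\mathbb E_{\mu_0}e^{-\sum_i\ell}\ge e^{-Cn}$. Thus
$$\mu\le e^{Cn}\mu_0.\tag{9}$$
Gaussian concentration gives $\mu_0(\|W_l\|>3)\le e^{-d/2}$. So under $\mu$, all $\|W_l\|\le3$ except with probability $\delta=Le^{Cn-d/2}$.

*Curvature.* Suppose that all $\|W_l\|\le4$, so that $|h_l|\le C\sqrt d$. Let dots denote derivatives along a direction $A$ of unit Frobenius norm, and put $y_l=W_lh_l$. Then, with coordinatewise products,
$$\dot y_l=A_lh_l+W_l\dot h_l,\qquad\dot h_{l+1}=\sigma'(y_l)\,\dot y_l,$$
$$\ddot y_l=2A_l\dot h_l+W_l\ddot h_l,\qquad\ddot h_{l+1}=\sigma''(y_l)\,\dot y_l^2+\sigma'(y_l)\,\ddot y_l .$$
By induction, $|\dot g|\le C\sqrt d$ and $|\ddot g|\le Cd$. The first two derivatives of $\ell$ are bounded. Hence $U=\sum_i\ell+\frac d2|\theta|^2$ has Hessian of norm at most $\beta=C_1nd$, where we take $C_1\ge16$. The neighborhood in Assumption 1 has radius $4\sqrt{d/\beta}\le1$, so it stays in the region $\|W_l\|\le4$. The assumption therefore holds with all $\beta_l=\beta$, and $\lambda_l=\varepsilon/\sqrt{C_1n}$.

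*Noise stability.* Let $r\le1$. If $\|W_l\|\le3$ for $l<L$ and all $|z_l|\le2\sqrt d$, then every activation vector of a noisy pass has norm at most $C\sqrt d$. Under $\mu_0$, the matrix $W_L$ is independent of $\hat h_L$. On this event, each entry of $W_L\hat h_L$ is therefore conditionally Gaussian with variance at most $C$. By (9), Assumption 2 holds with $B=C$, $\Gamma=C\sqrt{n+\log d}$ and $\zeta=O(1/d)$.

The same argument applies to $h_L(x+rz_1)-h_L(x)$, which has norm at most $Cr\sqrt d$. So the unedited logits move by at most $Cr\Gamma$, with probability $1-O(1/d)$.

*Parameters.* Take $\varepsilon=d^{-\alpha'}$ and $r=C\Gamma(\sqrt n/\varepsilon)^Ld^{-1/4}$, with $C$ large enough for Theorem 6.1. Then
$$r\Gamma=O\big(d^{\,\alpha(L+2)/2+L\alpha'-1/4}\big).$$
Since $\alpha(L+2)/2<1/4$, this is $O(d^{-\alpha'})$ for small enough $\alpha'$. This proves property 3 and the bound on $r$. Theorems 6.2 and 6.1 give properties 1 and 2. ∎

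**Corollary 7.3.** The Hessian has norm at most $\beta$ everywhere, so $H_j=\nabla^2U_j$. By Taylor's theorem, $R_j=\sum_ip_ih_i^\top$ for vectors $p_i$ with $|p_i|\le|\Delta h_i|^2/2$. Hence $\|R_j\|_F^2\le\frac\beta4\sum_i|\Delta h_i|^4$.

We have $\mathbb E|u|^4\le3t^2$ and $\mathbb E\langle v,h_i\rangle^4\le3$, so $\mathbb E|\Delta h_i|^4\le9\vartheta^2\tau^4t^2$. The error in Theorem 6.4 is therefore at most $\frac34\vartheta t\tau^2\sqrt n\le\vartheta t/\sqrt n$.

Given $t$ samples from $\mathcal N(0,I)$ or $\mathcal N(0,I+\vartheta vv^\top)$, place them in the chosen rows. Fill the other rows with standard Gaussians and multiply by $\tau$. The result has the law of $\tau G$ or of $\Delta+\tau G$, respectively. Apply $\mathcal R$ and then the given test. ∎
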